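\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{Linearization of the minimum covariance determinant equations\\ by a single matrix identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cator and Lopuha\"a~\cite{CL} showed that the equations satisfied by the minimum covariance determinant (MCD) functional are differentiable, that the derivative is non-singular under symmetry conditions, and that this leads to an explicit asymptotic expansion of the MCD estimators at elliptically contoured densities. We give short proofs of these results. The equations for location, covariance and radius are the blocks of one moment matrix, on which a change of center and shape acts by congruence. The derivative follows from this identity and one integration in polar coordinates. Without any symmetry, it is singular precisely when a given number is an eigenvalue of an explicit matrix, which shows that the known conditions for the symmetric case are also necessary. At elliptically contoured densities, both the derivative and its non-singularity are obtained by subtracting a constant from the density.
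\end{abstract}

\section{Introduction}
\label{sec:intro}
Rousseeuw's MCD estimators~\cite{R} of multivariate location and scatter are the mean and covariance matrix of the subsample, containing a given fraction of the data, whose covariance matrix has the smallest determinant. For unimodal elliptically contoured densities, Butler, Davies and Jhun~\cite{BDJ} proved consistency of both estimators and asymptotic normality of the location estimator, and Croux and Haesbroeck~\cite{CH} computed the influence function of the covariance functional. For general distributions, Cator and Lopuha\"a~\cite{CL12} showed that
\begin{equation}
\label{eq:expansion}
\widehat\theta_n-\theta_0
=-\Lambda'(\theta_0)^{-1}\frac1n\sum_{i=1}^n\big(\Psi(X_i,\theta_0)-\Lambda(\theta_0)\big)+o_{\mathbb P}(n^{-1/2}),
\end{equation}
provided that $\Lambda(\theta)=\E\Psi(X_1,\theta)$ has a non-singular derivative at the MCD functional $\theta_0$. Here $\widehat\theta_n$ collects the estimators, and $\Psi$ is a discontinuous score function with three components.

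The main result of a second paper~\cite{CL} by the same authors deals with this proviso. They compute $\Lambda'(\theta_0)$ when there is a density, prove that it is non-singular under symmetry and moment conditions, and make~\eqref{eq:expansion} explicit in the elliptical model. Their proof treats translations, deformations and dilations of an ellipsoid separately, and differentiates the three components of $\Lambda$ one at a time and factor by factor. Three further lemmas lead to non-singularity, and the elliptical case is then settled by evaluating moments on a sphere. Paindaveine and Van Bever~\cite{PVB} continue this work with inference on shape. A related linearization for smooth elliptical densities, again through fourth moments on a sphere, appears in Li and Jin~\cite{LJ}.

In this paper we replace these computations by one identity. After a coordinate equal to $1$ is appended to each standardized observation, the components of $\Lambda$ become the blocks of a second moment matrix $N(\theta)$. An affine change of the standardization is now a matrix, which can be taken outside the integral; see~\eqref{eq:key}. This has three consequences. First, since $N(\theta_0)$ is a multiple of the identity, no integrand has to be differentiated. Second, the kernel of $\Lambda'(\theta_0)$ can be identified with an eigenspace of a symmetric matrix, and the conditions in~\cite{CL} are read off from the diagonal blocks of this matrix. Third, the elliptical case has a direct proof that uses neither of the general theorems. We split the density into its constant value on the boundary of the MCD ellipsoid and a remainder. The contribution of the constant is known exactly, and the remainder produces no boundary term.

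The extra coordinate is a known device. Kent and Tyler~\cite{KT} use it for M-estimators of location and scatter, and D\"umbgen, Pauly and Schweizer~\cite{DPS} for their linear expansions. It is also classical that an integral over a moving set has a surface integral as its derivative (see~\cite{KP} for statistical applications); we prove the case that we need. The separation of a matrix into a scalar part and a traceless part is standard for spherical distributions (cf.~\cite{T}). No result of~\cite{CL} is used in our proofs. As in~\cite{CL}, the conditional statement~\eqref{eq:expansion} is taken from~\cite{CL12}, and it enters only when we pass from $\Lambda'(\theta_0)$ to the estimators.

Section~\ref{sec:def} fixes the notation and states what we take from~\cite{CL12}. Section~\ref{sec:derivative} contains the results for general densities and Section~\ref{sec:elliptical} those for the elliptical model. The proofs are collected in the appendix. Theorem numbers in~\cite{CL} refer to the arXiv version.

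\section{Definitions and preliminary results}
\label{sec:def}
Let $X,X_1,X_2,\ldots$ be independent with distribution $P$ on $\R^k$, let $P$ have a density $f$, and fix $0<\gamma\le1$. We write $B(0,\rho)$ for the closed ball of radius $\rho$ around the origin, and
\[
E(\mu,\Sigma,\rho)=\{x\in\R^k:(x-\mu)^\top\Sigma^{-1}(x-\mu)\le\rho^2\}.
\]
Among the subsamples of $X_1,\ldots,X_n$ with at least $\lceil n\gamma\rceil$ points, choose one whose covariance matrix (with the subsample size as divisor) has minimal determinant. Its mean $\widehat\mu_n$ and covariance matrix $\widehat\Sigma_n$ are the MCD estimators. Let $\widehat\rho_n$ be the smallest $\rho$ for which $E(\widehat\mu_n,\widehat\Sigma_n,\rho)$ contains at least $n\gamma$ observations.

At the population level, subsamples are replaced by measurable functions $\phi:\R^k\to[0,1]$ with $\int\phi\,dP\ge\gamma$ and $\int\|x\|^2\phi\,dP<\infty$. The MCD functional $(\mu_0,\Sigma_0)$ consists of the mean and covariance matrix of $\phi\,dP/\int\phi\,dP$, for a $\phi$ that minimizes the determinant of this covariance matrix. Let $\rho_0$ be the smallest $\rho$ with $P(E(\mu_0,\Sigma_0,\rho))\ge\gamma$, and put $E_0=E(\mu_0,\Sigma_0,\rho_0)$. As in~\cite{CL}, uniqueness of $(\mu_0,\Sigma_0)$ is a standing assumption. For unimodal elliptically contoured densities it is Theorem~1 in~\cite{BDJ}. Our second standing assumption is the following.
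\begin{itemize}
\item[(B)] The function $f:\R^k\to[0,\infty)$ is continuous and strictly positive at every point of $\partial E_0$.
\end{itemize}
In~\cite{CL} this is assumed on a whole neighborhood of $\partial E_0$.

Let $\widehat\Gamma_n$ and $\Gamma_0$ be the symmetric positive definite square roots of $\widehat\Sigma_n$ and $\Sigma_0$, and put $\widehat\theta_n=(\widehat\mu_n,\widehat\Gamma_n,\widehat\rho_n)$ and $\theta_0=(\mu_0,\Gamma_0,\rho_0)$. For $\theta=(m,G,\rho)$, with $m\in\R^k$, $G$ symmetric positive definite and $\rho>0$, define
\begin{equation}
\label{eq:Psi}
\Psi(x,\theta)=\Big(\one_{\{\|z\|\le\rho\}}z,\ \one_{\{\|z\|\le\rho\}}(zz^\top-I),\ \one_{\{\|z\|\le\rho\}}-\gamma\Big),
\qquad z=G^{-1}(x-m),
\end{equation}
and $\Lambda(\theta)=(\Lambda_1(\theta),\Lambda_2(\theta),\Lambda_3(\theta))=\E\Psi(X,\theta)$. Thus $\Lambda$ maps an open subset of $\R^k\times\mathcal S(k)\times\R$ into the same space, where $\mathcal S(k)$ stands for the symmetric $k\times k$ matrices.

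We use two results from~\cite{CL12}, which are also the starting point of~\cite{CL}.
\begin{itemize}
\item[(P1)] (Theorem~3.2 in~\cite{CL12}, for $P$ with a density.) A minimizing $\phi$ equals $\one_{E_0}$ $P$-almost everywhere, and $P(E_0)=\gamma$. In particular, $\Lambda(\theta_0)=0$.
\item[(P2)] (Theorem~5.1 in~\cite{CL12}.) Suppose that $(\mu_0,\Sigma_0)$ is unique, that every hyperplane has probability less than $\gamma$, that $P(\partial E_0)=0$, and that $P(E(\mu_0,\Sigma_0,\rho))>\gamma$ for all $\rho>\rho_0$. If $\Lambda$ has a non-singular derivative at $\theta_0$, then~\eqref{eq:expansion} holds.
\end{itemize}
Our standing assumptions imply all hypotheses of (P2), except the one on the derivative.

\section{The derivative of $\Lambda$ and its kernel}
\label{sec:derivative}
Let $g(z)=\det(\Gamma_0)f(\Gamma_0z+\mu_0)$ be the density of $\Gamma_0^{-1}(X-\mu_0)$. Let $B_0=B(0,\rho_0)$ and let $\sigma_0$ be the surface measure on $\partial B_0$ (the counting measure if $k=1$). On $\partial B_0$ define the measure
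\[
\nu(d\omega)=g(\omega)\,\sigma_0(d\omega),\qquad\text{with total mass }\nu_0=\nu(\partial B_0)>0.
\]
To an increment $\eta=(h,A,s)\in\R^k\times\mathcal S(k)\times\R$ we associate
\begin{equation}
\label{eq:bSv}
b=\Gamma_0^{-1}h,\qquad S=\Gamma_0^{-1}A+A\Gamma_0^{-1},\qquad
v(\omega)=s+\frac{2b^\top\omega+\omega^\top S\omega}{2\rho_0}.
\end{equation}
The proof will show that $v(\omega)$ is the first order outward displacement of the standardized ellipsoid at $\omega\in\partial B_0$. The first result is Theorem~3.1 in~\cite{CL}.

\begin{theorem}
\label{th:derivative}
Under condition (B), the map $\Lambda$ is Fr\'echet differentiable at $\theta_0$, and
\[
\Lambda'(\theta_0)\eta=
\left(-\gamma b+\int v(\omega)\,\omega\,d\nu,\quad
-\gamma S+\int v(\omega)(\omega\omega^\top-I)\,d\nu,\quad
\int v(\omega)\,d\nu\right).
\]
\end{theorem}

To describe the kernel, let $\xi(\omega)\in\R^{k(k+3)/2}$ be the vector that lists the monomials
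\[
\sqrt2\,\omega_i\ \ (1\le i\le k),\qquad \sqrt2\,\omega_i\omega_j\ \ (1\le i<j\le k),\qquad \omega_i^2\ \ (1\le i\le k),
\]
and define
\[
K=\int\xi\xi^\top d\nu-\frac1{\nu_0}\int\xi\,d\nu\int\xi^\top d\nu.
\]
The last $k\times k$ diagonal block of $K-2\gamma\rho_0I$ is the matrix $M$ with entries
\[
M_{ij}=\int\omega_i^2\omega_j^2\,d\nu-\frac1{\nu_0}\int\omega_i^2\,d\nu\int\omega_j^2\,d\nu-2\gamma\rho_0\one_{\{i=j\}}.
\]

\begin{theorem}
\label{th:nonsingular}
Suppose that (B) holds.
\begin{itemize}
\item[(i)] $\Lambda'(\theta_0)$ is non-singular if and only if $2\gamma\rho_0$ is not an eigenvalue of $K$.
\item[(ii)] Suppose in addition that, for $\omega\in\partial B_0$, the value $g(\omega)$ is unchanged when any one coordinate of $\omega$ changes sign. Then $\Lambda'(\theta_0)$ is non-singular if and only if
\begin{equation}
\label{eq:cond1}
\int\omega_i^2\,d\nu\ne\gamma\rho_0\ \text{ for all }i,\qquad
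\int\omega_i^2\omega_j^2\,d\nu\ne\gamma\rho_0\ \text{ for all }i\ne j,
\end{equation}
and, for all $x\in\R^k$,
\begin{equation}
\label{eq:cond2}
Mx=0\ \text{ and }\ x_1+\cdots+x_k=0\quad\Longrightarrow\quad x=0.
\end{equation}
\end{itemize}
\end{theorem}

The sufficiency in part~(ii) is Theorem~3.2 in~\cite{CL}. By (P2), expansion~\eqref{eq:expansion} is valid whenever the criterion in part~(i) is met, whether or not the density has any symmetry.

\section{The elliptically contoured model}
\label{sec:elliptical}
Consider the density $f(x)=\det(\Sigma)^{-1/2}f_0\big((x-\mu)^\top\Sigma^{-1}(x-\mu)\big)$. By affine equivariance we may take $(\mu,\Sigma)=(0,I)$. Since the MCD functional is unique, it is invariant under orthogonal maps. Hence $\theta_0=(0,\alpha I,r/\alpha)$ and $E_0=B(0,r)$ for some $\alpha,r>0$. With $\chi(x)=\one_{\{\|x\|\le r\}}$, it follows from (P1) that these constants satisfy
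\begin{equation}
\label{eq:alpha}
\E\chi(X)=\gamma,\qquad \E\chi(X)\|X\|^2=k\gamma\alpha^2.
\end{equation}
We work under the following condition.
\begin{itemize}
\item[(E)] $f(x)=f_0(\|x\|^2)$, where $f_0$ is non-increasing, not constant on $(0,r^2)$, and continuous and strictly positive at $r^2$.
\end{itemize}
The first two requirements express unimodality, in the form in which it is used in~\cite{CL}, and the last one is (B). In this case $\nu_0=2\pi^{k/2}\alpha r^{k-1}f_0(r^2)/\Gamma(k/2)$. Define
\begin{equation}
\label{eq:a}
a_1=\gamma-\frac{\nu_0\rho_0}{k},\qquad a_2=\gamma-\frac{\nu_0\rho_0^3}{k(k+2)},
\end{equation}
and write $Q^\circ=Q-k^{-1}\Tr(Q)I$ for the traceless part of a $k\times k$ matrix $Q$.

\begin{theorem}
\label{th:elliptical}
Under condition (E) we have $a_1,a_2>0$, and $\Lambda$ is differentiable at $\theta_0$ with
\begin{equation}
\label{eq:Dell}
\Lambda'(\theta_0)(h,A,s)=
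\left(-\frac{a_1}{\alpha}h,\quad
-\frac{2a_2}{\alpha}A^\circ+\Big(\frac{\rho_0^2-k}{k}\,t-\gamma e\Big)I,\quad t\right),
\end{equation}
where $e=2\Tr(A)/(k\alpha)$ and $t=\nu_0(s+\rho_0e/2)$. This map is non-singular, and the solution of $\Lambda'(\theta_0)(h,A,s)=(p,Q,t)$ is
\begin{equation}
\label{eq:inverse}
h=-\frac{\alpha p}{a_1},\quad
A=\frac\alpha2\Big(eI-\frac{Q^\circ}{a_2}\Big),\quad
s=\frac t{\nu_0}-\frac{\rho_0e}2,
\quad\text{with }
e=\frac{(\rho_0^2-k)t-\Tr(Q)}{k\gamma}.
\end{equation}
\end{theorem}

This is Theorem~4.1 in~\cite{CL}, whose constants $\beta_1$ and $\beta_2$ equal $-a_1/\alpha$ and $-2a_2/\alpha$. Continuity and non-constancy cannot be omitted from (E). A jump of $f_0$ at $r^2$ gives $\Lambda_3$ different one-sided derivatives with respect to $\rho$, and if $f_0$ is constant on $(0,r^2]$, then $a_1=a_2=0$.

To state the expansion of the estimators, put $\delta=r^2/k-\alpha^2$ and
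\[
u(x)=\frac{\chi(x)(\|x\|^2-r^2)}{k\gamma}+\delta,\qquad
\zeta(x)=\frac{\gamma-\chi(x)}{\nu_0}-\frac{r\,u(x)}{2\alpha^3}.
\]

\begin{corollary}
\label{cor:expansion}
Under condition (E), as $n\to\infty$,
\[
\begin{split}
\sqrt n\,\widehat\mu_n&=\frac1{\sqrt n}\sum_{i=1}^n\frac{\chi(X_i)X_i}{a_1}+o_{\mathbb P}(1),\\
\sqrt n\,(\widehat\Sigma_n-\alpha^2I)&=\frac1{\sqrt n}\sum_{i=1}^n\left[\frac{\chi(X_i)(X_iX_i^\top)^\circ}{a_2}+u(X_i)I\right]+o_{\mathbb P}(1),\\
\sqrt n\,(\widehat\rho_n-r/\alpha)&=\frac1{\sqrt n}\sum_{i=1}^n\zeta(X_i)+o_{\mathbb P}(1).
\end{split}
\]
\end{corollary}

After writing out $u$, $\zeta$ and the traceless part, this is Corollary~4.1 in~\cite{CL}. For the limit distribution, let $\vc(Q)$ be the vector of stacked columns of $Q$, and let $C_{k,k}$ be the matrix with $C_{k,k}\vc(Q)=\vc(Q^\top)$ for all $Q$. Put $m_4=\E\chi(X)\|X\|^4$. By~\eqref{eq:alpha}, the variable $u(X)$ has mean zero and variance
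\[
\sigma_u^2=\frac{m_4-2k\gamma r^2\alpha^2+\gamma r^4}{k^2\gamma^2}-\delta^2.
\]

\begin{theorem}
\label{th:AN}
Under condition (E), the three sequences in Corollary~\ref{cor:expansion} are jointly asymptotically normal with mean zero. In the limit:
\begin{itemize}
\item[(i)] $\widehat\mu_n$ is independent of $(\widehat\Sigma_n,\widehat\rho_n)$, and the entries of $\widehat\Sigma_n$ above the diagonal are independent of each other and of the pair formed by the diagonal and $\widehat\rho_n$;
\item[(ii)] $\sqrt n\,\widehat\mu_n$ has covariance matrix $\tau I$, where $\tau=\gamma\alpha^2/a_1^2$;
\item[(iii)] $\sqrt n\,\vc(\widehat\Sigma_n-\alpha^2I)$ has covariance matrix $\sigma_1(I+C_{k,k})+\sigma_2\vc(I)\vc(I)^\top$, where
\[
\sigma_1=\frac{m_4}{k(k+2)a_2^2},\qquad \sigma_2=\sigma_u^2-\frac2k\sigma_1;
\]
\item[(iv)] $\sqrt n\,(\widehat\rho_n-r/\alpha)$ has variance
\[
\frac{\gamma(1-\gamma)}{\nu_0^2}-\frac{(1-\gamma)r\delta}{\alpha^3\nu_0}+\frac{r^2\sigma_u^2}{4\alpha^6},
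\]
and covariance $(1-\gamma)\delta/\nu_0-r\sigma_u^2/(2\alpha^3)$ with each diagonal entry of $\sqrt n\,(\widehat\Sigma_n-\alpha^2I)$.
\end{itemize}
\end{theorem}

For general $(\mu,\Sigma)$, affine equivariance turns the matrices in (ii) and (iii) into $\tau\Sigma$ and $\sigma_1(I+C_{k,k})(\Sigma\otimes\Sigma)+\sigma_2\vc(\Sigma)\vc(\Sigma)^\top$.

For $\widehat\mu_n$ and $\widehat\Sigma_n$, Theorem~\ref{th:AN} agrees with Theorem~4.2 in~\cite{CL}. For the radius it corrects the arXiv version in two places. The variance given there differs from (iv) because the factors $2$ in the cross terms of $\E\zeta(X)^2$ are missing. Furthermore, $\widehat\rho_n$ need not be asymptotically independent of the diagonal of $\widehat\Sigma_n$. For the standard normal distribution in the plane we have $\nu_0=\alpha r(1-\gamma)$, and $\alpha^2$ and $\sigma_u^2$ tend to $1$ faster than any power of $1/r$ as $\gamma\uparrow1$. The covariance in (iv) is then asymptotic to $-1/r$.

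\section{Appendix}
\subsection{Proofs for Section~\ref{sec:derivative}}
For $z\in\R^k$ let $\bar z=(z^\top,1)^\top\in\R^{k+1}$. For $\theta=(m,G,\rho)$ put $Z_\theta=G^{-1}(X-m)$. By~\eqref{eq:Psi},
\begin{equation}
\label{eq:N}
N(\theta):=\E\,\one_{\{\|Z_\theta\|\le\rho\}}\bar Z_\theta\bar Z_\theta^\top
=\gamma I+
\begin{pmatrix}\Lambda_2(\theta)+\Lambda_3(\theta)I&\Lambda_1(\theta)\\ \Lambda_1(\theta)^\top&\Lambda_3(\theta)\end{pmatrix}.
\end{equation}
Thus $N-\gamma I$ and $\Lambda$ differ by a fixed linear isomorphism, and $N(\theta_0)=\gamma I$ by (P1). For small $\eta=(h,A,s)$, and with $b$ and $S$ as in~\eqref{eq:bSv}, define
\[
U=\begin{pmatrix}\Gamma_0^{-1}A&b\\0&0\end{pmatrix},\qquad
W=U+U^\top=\begin{pmatrix}S&b\\b^\top&0\end{pmatrix},\qquad
T=(I+U)^{-1}=I-U+O(\|\eta\|^2).
\]
We have $Z_{\theta_0}=(I+\Gamma_0^{-1}A)Z_{\theta_0+\eta}+b$, that is, $\bar Z_{\theta_0+\eta}=T\bar Z_{\theta_0}$. Since $Z_{\theta_0}$ has density $g$, we obtain the identity on which the paper rests:
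\begin{equation}
\label{eq:key}
N(\theta_0+\eta)=T\left(\int_{B_\eta}\bar z\bar z^\top g(z)\,dz\right)T^\top,
\qquad
B_\eta=\big\{z:\|T\bar z\|^2\le1+(\rho_0+s)^2\big\}.
\end{equation}
The set $B_\eta$ is the ellipsoid $(I+\Gamma_0^{-1}A)B(0,\rho_0+s)+b$, so it lies between two balls around the origin with radii $\rho_0+O(\|\eta\|)$. Moreover, by (B) and the compactness of $\partial B_0$,
\begin{equation}
\label{eq:unif}
\sup_{\omega\in\partial B_0}|g(q\omega)-g(\omega)|\to0\qquad\text{as }q\to1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:derivative}]
All remainder terms below are uniform in $\omega\in\partial B_0$. By convexity, the ray through $\omega$ meets $B_\eta$ in a segment $\{q\omega:0\le q\le\ell\}$, where $\ell=\ell(\omega)=1+O(\|\eta\|)$. Because $T^\top T=I-W+O(\|\eta\|^2)$, the equation of $\partial B_\eta$ at the point $\ell\omega$ reads
\[
\ell^2\rho_0^2-\bar\omega^\top W\bar\omega=(\rho_0+s)^2+O(\|\eta\|^2).
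\]
Hence $\rho_0(\ell-1)=v(\omega)+O(\|\eta\|^2)$. The integral of $\bar z\bar z^\top g(z)$ over $B_0$ is $N(\theta_0)=\gamma I$, so polar coordinates $z=q\omega$ and~\eqref{eq:unif} give
\[
\begin{split}
\int_{B_\eta}\bar z\bar z^\top g(z)\,dz
&=\gamma I+\int_{\partial B_0}\int_1^{\ell(\omega)}\overline{q\omega}\;\overline{q\omega}^{\,\top}g(q\omega)\,\rho_0q^{k-1}\,dq\,\sigma_0(d\omega)\\
&=\gamma I+\int v(\omega)\,\bar\omega\bar\omega^\top d\nu+o(\|\eta\|).
\end{split}
\]
Inserting this in~\eqref{eq:key} yields
\begin{equation}
\label{eq:DN}
N(\theta_0+\eta)=\gamma I-\gamma W+\int v(\omega)\,\bar\omega\bar\omega^\top d\nu+o(\|\eta\|).
\end{equation}
Both $W$ and $v$ are linear in $\eta$, and the theorem follows by comparing blocks with~\eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nonsingular}]
(i) Let the vector $w$ list $\sqrt2\,b_i$, $\sqrt2\,S_{ij}$ $(i<j)$ and $S_{ii}$, in the same order as $\xi$, so that $v=s+\xi^\top w/(2\rho_0)$. In an orthonormal eigenbasis of $\Gamma_0$, with eigenvalues $d_i>0$, the map $A\mapsto S$ multiplies the $(i,j)$ entry by $1/d_i+1/d_j$. Therefore $\eta\mapsto(w,s)$ is a linear bijection. By~\eqref{eq:DN}, the equation $\Lambda'(\theta_0)\eta=0$ means that $\gamma W=\int v\,\bar\omega\bar\omega^\top d\nu$, or, entry by entry,
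\[
\int v\,d\nu=0\qquad\text{and}\qquad\int v\,\xi\,d\nu=\gamma w.
\]
The first equation says that $s=-(2\rho_0\nu_0)^{-1}\int\xi^\top w\,d\nu$, and the second then becomes $Kw=2\gamma\rho_0w$. So the kernel of $\Lambda'(\theta_0)$ is isomorphic to that of $K-2\gamma\rho_0I$.

(ii) By symmetry, a monomial in which some variable has an odd exponent has $\nu$-integral zero. Hence $K-2\gamma\rho_0I$ is block diagonal, and its blocks are
\[
2\Big(\int\omega_i^2\,d\nu-\gamma\rho_0\Big)\ \ (1\le i\le k),\qquad
2\Big(\int\omega_i^2\omega_j^2\,d\nu-\gamma\rho_0\Big)\ \ (i<j),\qquad\text{and }M.
\]
The scalar blocks are non-zero exactly when~\eqref{eq:cond1} holds. Since $\sum_i\omega_i^2=\rho_0^2$ on $\partial B_0$, every column of $M$ sums to $-2\gamma\rho_0$. Thus $Mx=0$ already implies $x_1+\cdots+x_k=0$, and~\eqref{eq:cond2} is equivalent to the non-singularity of $M$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:elliptical}}
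The next proof starts again from~\eqref{eq:key} and does not use Theorems~\ref{th:derivative} and~\ref{th:nonsingular}.

\begin{proof}[Proof of Theorem~\ref{th:elliptical}]
On $\partial B_0$ the density $g$ has the constant value $c=\alpha^kf_0(r^2)$. The uniform distribution on $B(0,\rho)$ has covariance matrix $\rho^2I/(k+2)$, and $c\,\mathrm{vol}(B_0)=\nu_0\rho_0/k$. Hence
\[
V(\rho):=c\int_{B(0,\rho)}\bar z\bar z^\top dz=\frac{\nu_0}{k\rho_0^{k-1}}\,\diag\Big(\frac{\rho^{k+2}}{k+2}\,I,\ \rho^k\Big),
\]
and, by~\eqref{eq:a},
\[
D:=\int_{B_0}\bar z\bar z^\top\big(g(z)-c\big)\,dz=\gamma I-V(\rho_0)=\diag(a_2I,\,a_1).
\]
By (E), the function $g-c$ is non-negative on $B_0$ and positive near the origin. This proves $a_1,a_2>0$.

Now write $g=(g-c)+c$ in~\eqref{eq:key}. The sets $B_\eta$ and $B_0$ differ only within a shell around $\partial B_0$ of width $O(\|\eta\|)$, on which $g-c$ tends to zero uniformly by~\eqref{eq:unif}. In the term with $g-c$ we may therefore replace $B_\eta$ by $B_0$, at the cost of $o(\|\eta\|)$. In the term with $c$ we substitute $\bar z=(I+U)\bar y$, with $y\in B(0,\rho_0+s)$. The result is
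\[
N(\theta_0+\eta)=TDT^\top+\det(I+U)\,V(\rho_0+s)+o(\|\eta\|).
\]
Here $b=h/\alpha$, $S=2A/\alpha=S^\circ+eI$ and $\Tr(U)=ke/2$. It follows that $N$ is differentiable at $\theta_0$, with
\[
\begin{split}
N'(\theta_0)\eta
&=-UD-DU^\top+\frac{ke}2\,(\gamma I-D)+s\nu_0\,\diag\Big(\frac{\rho_0^2}{k}I,\ 1\Big)\\
&=\begin{pmatrix}-a_2S^\circ+(\rho_0^2t/k-\gamma e)I&\ -a_1b\\ -a_1b^\top&t\end{pmatrix}.
\end{split}
\]
In the last step we used $s\nu_0=t-\nu_0\rho_0e/2$, together with $\nu_0\rho_0=k(\gamma-a_1)$ and $\nu_0\rho_0^3=k(k+2)(\gamma-a_2)$. By~\eqref{eq:N}, this is~\eqref{eq:Dell}. Finally, set~\eqref{eq:Dell} equal to $(p,Q,t)$. Then $p$ determines $h$, the traceless part of $Q$ determines $A^\circ$, the trace of $Q$ and $t$ determine $e$, and $t$ and $e$ determine $s$. This gives the unique solution~\eqref{eq:inverse}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:expansion}]
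By Theorem~\ref{th:elliptical} and (P2), expansion~\eqref{eq:expansion} holds, with $\Lambda(\theta_0)=0$. Apply~\eqref{eq:inverse} to
\[
(p,Q,t)=-\Psi(x,\theta_0)=\big(-\chi(x)x/\alpha,\ \chi(x)(I-xx^\top/\alpha^2),\ \gamma-\chi(x)\big).
\]
Since $\rho_0=r/\alpha$, we find $e=u(x)/\alpha^2$, and then
\[
h=\frac{\chi(x)x}{a_1},\qquad 2\alpha A=\frac{\chi(x)(xx^\top)^\circ}{a_2}+u(x)I,\qquad s=\zeta(x).
\]
These functions of $x$ are bounded and have mean zero, so that $\widehat\Gamma_n-\alpha I=O_{\mathbb P}(n^{-1/2})$. The corollary follows, because
\[
\widehat\Sigma_n-\alpha^2I=2\alpha(\widehat\Gamma_n-\alpha I)+(\widehat\Gamma_n-\alpha I)^2
=2\alpha(\widehat\Gamma_n-\alpha I)+O_{\mathbb P}(n^{-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:AN}]
By the central limit theorem, it suffices to compute the covariances of the summands in Corollary~\ref{cor:expansion}. The direction $Y=X/\|X\|$ is uniform on the unit sphere and independent of $\|X\|$. Its moments of odd order vanish, $\E YY^\top=I/k$, and the usual formula for its fourth moments is
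\[
\E\,\vc(YY^\top)\vc(YY^\top)^\top=\frac{I+C_{k,k}+\vc(I)\vc(I)^\top}{k(k+2)}.
\]
It follows that $\chi(X)X$, $\chi(X)\vc((XX^\top)^\circ)$ and the radial pair $(u(X),\zeta(X))$ are mutually uncorrelated, and that the first two have covariance matrices
\[
\gamma\alpha^2I\qquad\text{and}\qquad\frac{m_4}{k(k+2)}\Big(I+C_{k,k}-\frac2k\vc(I)\vc(I)^\top\Big).
\]
This proves (i), (ii) and (iii). Because $\E u(X)=0$ and $u=\delta$ wherever $\chi=0$, we have
\[
\E(\gamma-\chi(X))u(X)=\E(1-\chi(X))u(X)=(1-\gamma)\delta.
\]
Together with $\E(\gamma-\chi(X))^2=\gamma(1-\gamma)$, this gives the values of $\E\zeta(X)^2$ and $\E\zeta(X)u(X)$ stated in (iv).
\end{proof}

\end{document}
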